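# Parameter recovery through a joint Euclidean mirror at the root-n rate in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inferring the settings of a black-box large language model from its responses is a basic problem in model auditing. The joint Euclidean mirror of Baum et al. (2026) addresses it by applying classical multidimensional scaling to the Wasserstein distances between $m$ labeled samples and one unlabeled sample, each of size $n$. For responses in $\mathbb R^q$, these distances can have bias of order $n^{-1/q}$, and the procedure was known to be consistent only for $n\gg m^q$. We prove that the bias cancels. On a regular grid of $m\lesssim n^{d/2}$ parameters in $\mathbb R^d$, the unmodified procedure attains the minimax rate $n^{-1/2}+m^{-1/d}$, with a constant independent of $q$, outside a set of parameters of vanishing volume. In high dimension, no estimator can dispense with this exceptional set, and none attains the rate for general bi-Lipschitz families. We also show that the existence of an exact mirror can be replaced by smoothness in the parameter. For smooth families with unique Kantorovich potentials, we obtain a central limit theorem centered at the true parameter, and confidence regions, in every dimension.

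***Keywords —*** curse of dimensionality, Euclidean mirror, large language models, parameter recovery, Wasserstein distance.

## 1 Introduction

Many large language models (LLMs) can be examined only through their output. An auditor who wants to know how such a model was configured must compare its responses with responses generated under known settings. Baum et al. (2026) proposed a general way to do this. They compute Wasserstein distances between samples of embedded responses, represent the samples as points in a low-dimensional space, and read the unknown parameter off a surface fitted to the labeled points. This surface estimates an object that they call the *joint Euclidean mirror*.

Their method performs well in an experiment with $n=100$ responses at each of $m=81$ settings. Their theory, however, requires $n\gg m^q$, where the embedding dimension $q$ is typically in the hundreds. The obstacle appears fundamental, since no estimator of a Wasserstein distance converges much faster than $n^{-1/q}$ in the worst case (Niles-Weed and Rigollet, 2022). The theory also requires the distances between response distributions to be exactly Euclidean.

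We show that neither restriction is needed for parameter recovery. Our main result, Theorem 2, is a finite-sample bound for the original algorithm. On a regular grid with $m\lesssim n^{d/2}$, it gives
$$|\hat x-x^*|=O_{\mathbb P}\big(n^{-1/2}+m^{-1/d}\big)$$
for all $d$-dimensional parameters $x^*$ outside a set of vanishing volume. The dimension of the responses affects only the size of that set. The reason is that the bias of the empirical distance, although large, is nearly constant as a function of the parameter. It therefore displaces the unlabeled point and its labeled neighbors together. We complement this bound with lower bounds, and with a distributional theory for families that have no exact mirror.

Section 2 fixes notation and reviews related work, and Section 3 describes the estimator. The results are stated in Section 4, illustrated on Gaussian distributions in Section 5, and specialized to LLMs in Section 6. Proofs are collected in Appendix A.

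## 2 Background and setup

Responses take values in a complete separable metric space $(\mathcal Y,\rho)$, for example $\mathbb R^q$. We write $\mu\psi=\int\psi\,d\mu$, and $\mathrm{Lip}$ for the set of 1-Lipschitz functions on $\mathcal Y$. By Kantorovich–Rubinstein duality, the Wasserstein 1-distance between laws with finite first moments is
$$W(\mu,\nu)=\min_{Y\sim\mu,\;Y'\sim\nu}\mathbb E\rho(Y,Y')=\max_{\psi\in\mathrm{Lip}}(\mu-\nu)\psi .$$

**Definition 1** (Potential). A function $\psi\in\mathrm{Lip}$ is an *$\alpha$-potential* for $(\mu,\nu)$ if $(\mu-\nu)\psi\ge W(\mu,\nu)-\alpha$. A *potential* is a $0$-potential.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $(F_x)_{x\in\mathcal X}$ be an unknown family of response distributions. Write $\hat F_x$ for the empirical distribution of $n$ independent draws from $F_x$, and set
$$\mathcal D(x,z)=W(F_x,F_z),\qquad \mathcal D_n(x,z)=\mathbb E\,W(\hat F_x,\hat F_z),\qquad \varepsilon_n=\sup_x\mathbb E\,W(\hat F_x,F_x).$$
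The two samples in $\mathcal D_n$ are independent, even when $x=z$. By Jensen's inequality and the triangle inequality, the *bias* $b_n=\mathcal D_n-\mathcal D$ satisfies $0\le b_n\le2\varepsilon_n$.

**Definition 2** (Joint Euclidean mirror; Baum et al., 2026). A continuous map $f:\mathcal X\to\mathbb R^c$ is a *joint Euclidean mirror* if $|f(x)-f(z)|=\mathcal D(x,z)$ for all $x,z$. A family that has one is *exactly realizable*.

Mirrors originate in the analysis of network time series (Athreya et al., 2025). Related embeddings of generative models use distances between mean responses (Acharyya et al., 2024; Helm et al., 2025). For Wasserstein distances, existing embedding guarantees pass through the error of the individual distances (Cloninger et al., 2023; Baum et al., 2026), and so inherit its dependence on $q$.

The same difficulty arises elsewhere in statistical optimal transport. Bernton et al. (2019) prove root-$n$ convergence of minimum Wasserstein estimators on the real line, and anticipate a dimension-dependent bias for multivariate data. The central limit theorem of del Barrio and Loubes (2019) holds in every dimension, but it is centered at the expected empirical cost, which in general cannot be replaced by the population cost (del Barrio et al., 2025). The expected empirical cost and its biased gradients are studied by Bellemare et al. (2017) and Fatras et al. (2020).

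The idea of cancelling a bias by treating observed and simulated samples alike comes from indirect inference (Gouriéroux et al., 1993). For Wasserstein distances, the closest work we know is that of Papp and Sherlock (2022). They subtract two plug-in distances to a common reference sample, and show that the expected difference is at most the distance between the two laws. Recovery requires more: the bias must change by only a *small fraction* of that distance.

## 3 Methodology

We observe independent samples of size $n$ from $F_{x_0},F_{x_1},\dots,F_{x_m}$. The design points $x_1,\dots,x_m$ are known, and $x_0=x^*$ is unknown. Put $M=m+1$. We equip $\mathbb R^M$ with the normalized inner product $\langle u,v\rangle=M^{-1}\sum_{j=0}^m u(j)v(j)$ and its norm $\|\cdot\|$.

**Embedding of the samples.** Let $\hat\Delta_{ij}=W(\hat F_{x_i},\hat F_{x_j})$, with $\hat\Delta_{ii}=0$, and let
$$\hat B=-\frac1{2M}H\hat\Delta^{\odot2}H,$$
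where $H$ is the centering matrix and $\odot2$ denotes entrywise squaring. Set $s(\lambda)=\max(\lambda,0)$, and order the orthonormal eigenpairs $(\hat\lambda_k,\hat u_k)$ of $\hat B$ so that $\hat s_k=s(\hat\lambda_k)$ is nonincreasing. Classical multidimensional scaling (CMDS) returns the points
$$\hat\Psi_i=\big(\hat s_k^{1/2}\hat u_k(i)\big)_{k\le c}\in\mathbb R^c .$$
*Signed CMDS* is the same construction with $s(\lambda)=|\lambda|$, a convention familiar from graph embedding (Rubin-Delanchy et al., 2022). Our results cover both versions unless stated otherwise. The symbols $B,s_k,u_k,\Psi_i$ denote the same objects computed from the exact distances $\Delta_{ij}=\mathcal D(x_i,x_j)$.

**Surface fitting.** We allow any surface
$$\hat f(x)=\sum_{i=1}^m w_i(x)\hat\Psi_i,\qquad x\in\mathcal X,$$
whose weights are deterministic and nonnegative, sum to one, and vanish when $|x_i-x|>h$. The Delaunay interpolant of Baum et al. (2026) has this form, with $\mathcal X$ the convex hull of the design and $h$ the largest simplex diameter. Another example is *cell averaging*. Here $\mathcal X$ is partitioned into cells of diameter at most $h$, and $\hat f(x)$ is the mean of the $\hat\Psi_i$ whose design points share a cell with $x$.

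### 3.1 Parameter recovery

> **Algorithm 1** (Baum et al., 2026, Algorithm 2).
> 1. Compute $\hat\Delta$ from all $m+1$ samples.
> 2. Compute $\hat\Psi_0,\dots,\hat\Psi_m$, and fit $\hat f$ to the labeled points.
> 3. Return a minimizer $\hat x$ of $|\hat f(x)-\hat\Psi_0|$ over $x\in\mathcal X$.

Cell averaging also suggests a confidence region. Let $\hat\Gamma(x)$ be the empirical covariance matrix of the labeled points $\hat\Psi_i$ in the cell of $x$. Let $\mathbb B_\alpha\subset\mathbb R^c$ be the centered ball of standard Gaussian measure $1-\alpha$, and define
$$\mathcal C_\alpha=\big\{x\in\mathcal X:\ \hat f(x)-\hat\Psi_0\in\hat\Gamma(x)^{1/2}\mathbb B_\alpha\big\}.$$

## 4 Theoretical results

We first study the bias, then derive the finite-sample rate and its limits, and finally turn to the asymptotic distribution of $\hat x$.

**Assumption 1.** There are $L,\sigma>0$ such that, for all $x,z\in\mathcal X$, $\psi\in\mathrm{Lip}$ and $\lambda\in\mathbb R$,
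$$\mathcal D(x,z)\le L|x-z|,\qquad F_x\exp\{\lambda(\psi-F_x\psi)\}\le\exp(\lambda^2\sigma^2/2).$$

The second condition follows from the square-exponential moment bound of Baum et al. (2026); see Djellout et al. (2004). It holds with $\sigma=1$ for Gaussians with identity covariance and for all laws on the unit ball, whatever the dimension.

Assumption 1 implies $\varepsilon_n\to0$, because the functions $x\mapsto\mathbb EW(\hat F_x,F_x)$ are $2L$-Lipschitz and tend to zero pointwise. In $\mathbb R^q$ with $q\ge3$, we have $\varepsilon_n=O(n^{-1/q})$ (Fournier and Guillin, 2015), and the rate is faster under low intrinsic dimension (Weed and Bach, 2019).

Our starting point is an exact mean value formula for the expected empirical distance.

**Proposition 1.** *Under Assumption 1, for all $x,x',z\in\mathcal X$ there is a $\{4\varepsilon_n+2\mathcal D(x,x')\}$-potential $\psi$ for $(F_x,F_z)$ such that*
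$$\mathcal D_n(x',z)-\mathcal D_n(x,z)=(F_{x'}-F_x)\psi .$$
*In particular, $|\mathcal D_n(x',z)-\mathcal D_n(x,z)|\le\mathcal D(x,x')$.*

*Proof.* See Appendix A.1. ∎

Thus $b_n(\cdot,z)$ is $2L$-Lipschitz. Either of the following conditions forces its slope to be small at most points.

**Assumption 2.** One of the following holds.

- **(R)** *Realizability.* There is a mirror $f:\mathcal X\to\mathbb R^d$ with $|f(x)-f(z)|\ge a|x-z|$ for some $a>0$. In this case, put $\zeta_n=\varepsilon_n$.
- **(S)** *Smoothness.* There is $K>0$ such that, for each $\psi\in\mathrm{Lip}$, the function $x\mapsto F_x\psi$ has a $K$-Lipschitz gradient on the interior of $\mathcal X$. In this case, put $\zeta_n=\sqrt{\varepsilon_n}$.

Condition (R) is a quantitative form of the invertibility hypothesis in Theorem 3 of Baum et al. (2026), and requires no differentiability. Condition (S) requires no mirror.

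**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $\mathcal X$, $L$, and $a$ or $K$, such that*
$$\sup_{z\in\mathcal X}\int_{\mathcal X}|\nabla_xb_n(x,z)|^2\,dx\le C\zeta_n. \tag{1}$$
*Moreover, for every design and every $\eta>0$, all $x^*$ outside a set of volume at most $C\eta^{-2d-2}\zeta_n$ satisfy*
$$\Big[\frac1m\sum_{j=1}^m\{b_n(x,x_j)-b_n(x^*,x_j)\}^2\Big]^{1/2}\le\eta|x-x^*|\quad\text{for every }x\in\mathcal X. \tag{2}$$

*Proof.* See Appendix A.2. ∎

Inequality (2) holds at all scales, including those far below the size of the bias. To use it, we need the embedding to distinguish $x^*$ when it is given exact distances.

**Definition 3** (Resolved parameter). Given $a,\gamma>0$, the parameter $x^*$ is *resolved* if $s_c-s_{c+1}\ge\gamma$ and $|\Psi_i-\Psi_0|\ge a|x_i-x^*|$ for all $i$.

Under (R) with $c=d$, the nonzero eigenvalues of $B$ are those of the covariance matrix of $f(x_0),\dots,f(x_m)$, and CMDS reproduces the distances exactly. Hence *every* parameter is resolved once the covariance of $f(x_1),\dots,f(x_m)$ is at least $2\gamma I$. This is Assumption 3 of Baum et al. (2026). It is automatic on a fine regular grid, since $f$ maps the uniform law to a law with bounded density and bounded support.

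Finally, put $\tau=h+\sigma/\sqrt n$. Let $A\ge1$ be such that each ball of radius $r\ge\tau$ contains at most $A(r/\tau)^d$ design points. The choice $A=m$ is always valid.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $a,\gamma>0$. There is a constant $C$, depending only on $\mathcal X,L,a,\gamma$ and, under (S), on $K$, with the following property. If $n\ge C\sigma^2\log(m+1)$, then there is a set $\mathcal E\subset\mathcal X$ of volume at most $C\zeta_n$ such that, for every resolved $x^*\notin\mathcal E$ and every $t\ge1$,*
$$\mathbb P\bigg\{|\hat x-x^*|>C\Big(h+\sigma\sqrt{\frac{t+\log A}{n}}\Big)\bigg\}\le e^{-t}. \tag{3}$$

*Proof.* See Appendix A.3. ∎

On a regular grid with $m\lesssim(n/\sigma^2)^{d/2}$, we have $h\asymp m^{-1/d}$ and $A=O(1)$, so the error is of order $m^{-1/d}+\sigma n^{-1/2}$. A denser grid can be thinned. For comparison, the growth condition of Baum et al. (2026) forces $m\ll n^{1/q}$, and hence a mesh larger than $n^{-1/(qd)}$.

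The next theorem applies to all estimators, including those that use the raw responses. For a given family, put
$$\mathrm{err}(r)=\int_{\mathcal X}\mathbb P_{x^*}(|\hat x-x^*|\ge r)\,dx^* .$$

**Theorem 3.** *Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\mathbb R^q$ with $q\ge d$. Fix any design and any estimator $\hat x$.*

*(a) For each $\sigma>0$, some family satisfying Assumption 1 and (R), with $L=3/2$ and $a=1/2$, has*
$$\mathrm{err}\big(\kappa_d\max\{m^{-1/d},\min(1,\sigma/\sqrt n)\}\big)\ge\kappa_d,$$
*where $\kappa_d>0$ depends only on $d$.*

*Now let $d=1$ and $\ell=\frac14(2M^2n^2)^{-1/q}$.*

*(b) Some family supported in the ball of radius 6, with $\mathcal D(x,z)=|x-z|$, has $\mathrm{err}(\ell/8)\ge\ell/2$.*

*(c) Some family supported in the same ball, with $|x-z|/3\le\mathcal D(x,z)\le|x-z|$, has $\mathrm{err}(\ell/8)\ge1/4$.*

*Proof.* See Appendix A.4. ∎

Part (a) shows that the rate is minimax under (R), even when sets of vanishing volume are discarded. To interpret the other parts, take $m\asymp\sqrt n$ and $q>6$, so that $\ell\asymp n^{-3/q}\gg n^{-1/2}$. By (b), an exceptional set is unavoidable. By (c), without Assumption 2 the curse of dimensionality affects a fixed fraction of all parameters. Realizability therefore changes the minimax rate of the problem.

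For the distributional theory, we fix a smooth family and let the design grow with $n$.

**Assumption 3.** Assumption 1 and (S) hold, and $\mathcal D(x,z)\ge a|x-z|$ for some $a>0$. As $n\to\infty$, the empirical distribution of the design converges weakly to a law $\pi$ with support $\mathcal X$.

Let $\mathcal B$ be the integral operator on $L^2(\pi)$ whose kernel is the double centering of $-\mathcal D^2/2$. This is the continuum CMDS operator (Adams et al., 2020; Kroshnin et al., 2022; Lim and Mémoli, 2022). Define $s_k^\infty$ and $u_k^\infty$ from its eigenpairs as in Section 3, and call $c$ *admissible* if $s_c^\infty>s^\infty_{c+1}$.

**Definition 4** (Spectral mirror). For admissible $c$, let $\mathcal T=\sum_{k\le c}(s_k^\infty)^{-1/2}u_k^\infty\otimes u_k^\infty$, and identify its range with $\mathbb R^c$. The *spectral mirror* is $\Phi(x)=\frac12\mathcal T[\mathcal D^2(x,\cdot)]$. It *separates* $x^*$ if $\inf_{x\ne x^*}|\Phi(x)-\Phi(x^*)|/|x-x^*|>0$.

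Although $\Phi$ need not preserve distances, finitely many of its coordinates always suffice for recovery.

**Proposition 2.** *Under Assumption 3 and signed CMDS, for each compact subset $\mathcal X'$ of the interior of $\mathcal X$ there is an admissible $c_0$ such that, for all admissible $c\ge c_0$, the spectral mirror separates every point of $\mathcal X'$.*

*Proof.* See Appendix A.5. ∎

Call an interior point $x^*$ *regular* if $\mathcal D(\cdot,z)$ is differentiable at $x^*$ for $\pi$-almost every $z$. Almost every point is regular, by the theorems of Rademacher and Fubini. At a regular point, dominated convergence shows that $\Phi$ has a derivative $J$, which is injective if $\Phi$ separates $x^*$. We then write $J^+=(J^\top J)^{-1}J^\top$.

**Assumption 4.** For $\pi$-almost every $z$, the potential for $(F_{x^*},F_z)$ is unique on the support of $F_{x^*}$ up to an additive constant. The surface is fitted by cell averaging, with at least $k_n$ design points per cell, and
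$$\sqrt n\,h\to0,\qquad k_n/\log m\to\infty,\qquad(\varepsilon_n^2+n^{-1/2})\log m\to0 .$$

In any $\mathbb R^q$, the growth conditions are met by a regular grid with $m\asymp n^{d/2}\log^{d+2}n$ and $h\asymp(\sqrt n\log n)^{-1}$. Let $\psi_z$ be the potential with $F_{x^*}\psi_z=0$, and put
$$\varphi(y)=\mathcal T\big[z\mapsto\mathcal D(x^*,z)\psi_z(y)\big],\qquad\Gamma=\mathrm{Cov}_{F_{x^*}}(\varphi).$$

**Theorem 4.** *Suppose Assumption 3 holds, $c$ is admissible, and $x^*$ is a regular point separated by $\Phi$.*

*(a) If $\log m=o(n)$, then (3) holds at $x^*$ for all large $n$, with $C$ independent of $n$.*

*(b) Under Assumption 4, with $Y_1,\dots,Y_n$ the unlabeled sample,*
$$\sqrt n(\hat x-x^*)=\frac1{\sqrt n}\sum_{l=1}^nJ^+\varphi(Y_l)+o_{\mathbb P}(1)\ \Longrightarrow\ \mathcal N\big(0,J^+\Gamma J^{+\top}\big).$$

*(c) If in addition $\Gamma$ is nonsingular, then $\mathbb P(x^*\in\mathcal C_\alpha)\to1-\alpha$, and $\mathcal C_\alpha$ has diameter $O_{\mathbb P}(\sqrt{\log m/n})$.*

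*Proof.* See Appendix A.6. ∎

The limit in (b) is centered at the true parameter, although the distances are neither smoothed nor corrected for bias.

## 5 Illustrative example

Let $F_x=\mathcal N(Vx,I_q)$, where $V\in\mathbb R^{q\times d}$ is unknown and has orthonormal columns. Then $\mathcal D(x,z)=|x-z|$, and Assumption 1, (R) and (S) hold with $L=\sigma=a=K=1$ for every $q$. The bias $b_n(x,x)$ is at least of order $n^{-1/q}$.

Take $c=d$, let $\pi$ be uniform, and let $x^*$ be interior. For $z\ne x^*$, translation by $w=V(x^*-z)$ is an optimal coupling. Every potential therefore satisfies $\psi(y+w)=\psi(y)+|w|$. Iterating gives
$$\psi(y)-\psi(y')\le|y+kw-y'|-k|w|\longrightarrow(y-y')\cdot w/|w|\qquad(k\to\infty),$$
and exchanging $y$ and $y'$ gives equality in the limit. The potential is thus unique, and $\mathcal D(x^*,z)\psi_z(y)=(x^*-z)\cdot(V^\top y-x^*)$.

Since $Jv=\mathcal T[z\mapsto(x^*-z)\cdot v]$, we obtain $J^+\varphi(y)=V^\top y-x^*$. With cells as in Assumption 4, Theorem 4 yields
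$$\hat x=V^\top\bar Y+o_{\mathbb P}(n^{-1/2}).$$
Algorithm 1 is therefore asymptotically equivalent to the maximum likelihood estimator that knows both the model and $V$.

## 6 Application to LLM responses

Consider an LLM that produces at most $l$ tokens, with responses embedded in a unit ball. Suppose its next-token logits are affine in $x$, with gradients of norm at most $\Lambda$. This covers inverse temperature and logit biases.

Let $p_x$ be the probability of a response, and let $v$ be a unit vector. Then $-\partial_v^2\log p_x$ is a sum of at most $l$ variances, so it lies in $[0,l\Lambda^2]$. Its expectation equals $\mathbb E(\partial_v\log p_x)^2$. Each $\psi\in\mathrm{Lip}$ can be shifted so that $|\psi|\le1$ on the ball. Differentiating $F_x\psi$ twice therefore gives Assumption 1 and (S), with
$$\sigma=1,\qquad L=\sqrt l\,\Lambda,\qquad K=2l\Lambda^2 .$$
These constants involve neither the embedding dimension nor the number of possible responses.

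Potentials are unique whenever $F_{x^*}(U)\ne F_z(U)$ for every nonempty proper subset $U$ of the finite set of embedded responses. Indeed, the pairs charged by an optimal coupling then form a connected graph, and they determine the increments of any potential.

Exact realizability, on the other hand, fails as soon as two such parameters vary identifiably.

**Proposition 3.** *If $\mathcal Y$ is finite, $d\ge2$, and $a|x-z|\le\mathcal D(x,z)\le L|x-z|$ with $a>0$, then no joint Euclidean mirror exists in any dimension $c$.*

*Proof.* See Appendix A.7. ∎

For these models, it is the smooth case of Theorem 2 that supplies a finite-sample guarantee.

## 7 Discussion

Recovering a parameter from a mirror is much easier than estimating the distances from which the mirror is built. The dimension of the responses determines how large $n$ must be before the parametric rate applies to most parameters, but it does not affect that rate. The cancellation uses equal sample sizes, so unequal samples should be reduced to a common size.

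The results have limits. Theorem 2 is informative only when $\varepsilon_n$ is small, so it does not by itself account for experiments with $n=100$. Theorem 3(b) shows that some such restriction is necessary, since $\ell$ stays bounded below until $Mn$ is exponential in $q$. We have not determined the optimal size of the exceptional set: for $d=1$ under (R), our bounds are of order $(mn)^{-2/q}$ and $n^{-1/q}$. Finally, we have treated only the Wasserstein 1-distance.

## A Proofs of theoretical results

Constants $C$ may change from line to line. The triangle inequality gives the following fact, which we use repeatedly:
$$\text{an $\alpha$-potential for $(\mu',\nu')$ is an $\{\alpha+2W(\mu,\mu')+2W(\nu,\nu')\}$-potential for $(\mu,\nu)$.} \tag{4}$$

### A.1 Proof of Proposition 1

The next lemma is a form of the principle that marginal costs in an assignment problem are optimal dual prices (Leonard, 1983). We include a direct proof.

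**Lemma 1.** *Fix $y_1,\dots,y_{n-1},y_1',\dots,y_n'\in\mathcal Y$. Put $\mu_y=n^{-1}(\delta_y+\sum_i\delta_{y_i})$, $\nu=n^{-1}\sum_j\delta_{y_j'}$, and $\psi(y)=nW(\mu_y,\nu)$. Then $\psi$ is a potential for $(\mu_y,\nu)$ for every $y$.*

*Proof.* Let $\mathrm{cost}_j$ be the least cost of matching $y_1,\dots,y_{n-1}$ to the points $y_k'$ with $k\ne j$. Then $\psi(y)=\min_j\{\rho(y,y_j')+\mathrm{cost}_j\}$. Hence $\psi\in\mathrm{Lip}$ and $\psi(y_j')\le\mathrm{cost}_j$.

For each $i<n$, choose a matching that attains $\psi(y_i)$. It uses the left index $i$ twice and every other index once. The union of these $n-1$ matchings is a bipartite multigraph with left degrees $n$ and right degrees $n-1$.

Add a left vertex joined once, at zero cost, to each right vertex. The graph is now $n$-regular, so by König's theorem it splits into $n$ perfect matchings. The matching that contains the new edge to $j$ costs at least $\mathrm{cost}_j$. Therefore
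$$\sum_i\psi(y_i)\ge\sum_j\mathrm{cost}_j\ge\sum_j\psi(y_j').$$
It follows that $(\mu_y-\nu)\psi\ge\psi(y)/n=W(\mu_y,\nu)$. ∎

Draw independent pairs $(Y_l,Y_l')$, $l\le n$, from an optimal coupling of $F_x$ and $F_{x'}$, independently of $\hat F_z$. Let $\mu_l$ be the empirical distribution of $Y_1',\dots,Y_l',Y_{l+1},\dots,Y_n$. Let $\psi_l$ be the function of Lemma 1 built from $\hat F_z$ and the $n-1$ points of this list other than $Y_l'$. Then
$$W(\mu_l,\hat F_z)-W(\mu_{l-1},\hat F_z)=\{\psi_l(Y_l')-\psi_l(Y_l)\}/n,$$
and $\psi_l$ is independent of $(Y_l,Y_l')$. Summing and taking expectations gives the identity, with $\psi=n^{-1}\sum_l\mathbb E\psi_l\in\mathrm{Lip}$.

By Lemma 1 and (4),
$$(F_x-F_z)\psi_l\ge\mathcal D(x,z)-2W(\mu_l,F_x)-2W(\hat F_z,F_z).$$
Since $\mathbb EW(\mu_l,F_x)\le\varepsilon_n+\mathcal D(x,x')$, averaging completes the proof. ∎

### A.2 Proof of Theorem 1

**Inequality (1) under (R).** Fix $z$, and translate $f$ so that $f(z)=0$. By Proposition 1, the function $g(f(x))=\mathcal D_n(x,z)$ is 1-Lipschitz on $f(\mathcal X)$. It satisfies $|u|\le g(u)\le|u|+2\varepsilon_n$. Extend $g$ to a 1-Lipschitz function on $\mathbb R^d$, and truncate the extension between these two bounds.

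Put $\beta(u)=g(u)-|u|\in[0,2\varepsilon_n]$. Almost everywhere we have $|\nabla\beta+u/|u||\le1$, which expands to
$$|\nabla\beta|^2\le-2\,\partial_r\beta,$$
where $\partial_r$ is the radial derivative. The right side is nonnegative, and its integral along any ray is at most $4\varepsilon_n$. With $\bar r=L\operatorname{diam}\mathcal X$, polar coordinates give
$$\int_{|u|\le\bar r}|\nabla\beta|^2\le4|\mathbb S^{d-1}|\,\bar r^{\,d-1}\varepsilon_n .$$
Now $b_n(\cdot,z)=\beta\circ f$, the map $f$ is $L$-Lipschitz, and $f^{-1}$ expands volumes by at most $a^{-d}$. This proves (1).

**Inequality (1) under (S).** Write $p_\psi(x)$ for the gradient of $x\mapsto F_x\psi$, so that $|p_\psi|\le L$. If $x$ is interior and $\psi$ is an $\alpha$-potential for $(F_x,F_z)$, then for every $x'\in\mathcal X$,
$$\mathcal D(x',z)-\mathcal D(x,z)\ge(F_{x'}-F_x)\psi-\alpha\ge p_\psi(x)\cdot(x'-x)-\alpha-\tfrac K2|x'-x|^2. \tag{5}$$

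Take a chord $x(r)=x(0)+rv$, $0\le r\le l$, through the interior of $\mathcal X$ in a coordinate direction $v$. Put $g(r)=\mathcal D(x(r),z)$ and $g_n(r)=\mathcal D_n(x(r),z)$. Fix $t>0$, and let $r\in[t,l-t]$ be a point at which both functions are differentiable. For every $\alpha$-potential $\psi$ for $(F_{x(r)},F_z)$, inequality (5) places $v\cdot p_\psi(x(r))$ in the interval
$$I_\alpha=\Big[\frac{g(r)-g(r-t)-\alpha}t-\frac{Kt}2,\ \frac{g(r+t)-g(r)+\alpha}t+\frac{Kt}2\Big].$$
For an exact potential, (5) also gives $g'(r)=v\cdot p_\psi(x(r))$, so $g'(r)\in I_0$.

By Proposition 1, the quotient $\{g_n(r+u)-g_n(r)\}/u$ is within $Ku/2$ of a point of $I_{4\varepsilon_n+2Lu}$. Letting $u\downarrow0$ gives $g_n'(r)\in I_{4\varepsilon_n}$. Hence
$$|g_n'(r)-g'(r)|\le\frac{g(r+t)+g(r-t)-2g(r)+8\varepsilon_n}t+Kt .$$
The integral of the second difference over $[t,l-t]$ telescopes, and is at most $2Lt^2$. The rest of the chord has length at most $2t$, and there $|g_n'-g'|\le2L$. Thus
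$$\int_0^l|g_n'-g'|\le6Lt+l(8\varepsilon_n/t+Kt).$$
Take $t=\sqrt{\varepsilon_n}$, the case $\varepsilon_n=0$ being trivial. Integrating over parallel chords and summing over the coordinates gives $\int_{\mathcal X}|\nabla_xb_n|\le C\sqrt{\varepsilon_n}$. Since $|\nabla_xb_n|\le2L$, (1) follows.

**Inequality (2).** We use a standard maximal function argument (cf. Hajłasz, 1996). Let $E(x)$ be the left side of (2), which is a $2L$-Lipschitz function of $x$. Put $U(x)^2=m^{-1}\sum_j|\nabla_xb_n(x,x_j)|^2$ on $\mathcal X$, and $U=0$ elsewhere. Let $\mathcal MU$ be its Hardy–Littlewood maximal function, and write $\mathsf B(x,r)$ for a ball. Integration along segments from $x^*$ gives
$$\int_{\mathcal X\cap \mathsf B(x^*,2r)}E\le2r\int_0^1\!\!\int_{\mathsf B(x^*,2r)}U\big(x^*+t(x-x^*)\big)\,dx\,dt\le Cr^{d+1}\mathcal MU(x^*).$$

Suppose $E(x)>\eta r$ for some $x$, where $r=|x-x^*|$. Then $\eta<2L$, and $E\ge\eta r/2$ on $\mathcal X\cap\mathsf B(x,\eta r/(4L))$. This set lies in $\mathsf B(x^*,2r)$, and by convexity its volume is at least $(\eta r)^d/C$. Hence $\mathcal MU(x^*)\ge\eta^{d+1}/C$. The $L^2$ maximal inequality and (1) bound the volume of such $x^*$ by $C\eta^{-2d-2}\zeta_n$. ∎

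### A.3 Proof of Theorem 2

Put $r_i=|x_i-x^*|$, and define vectors in $\mathbb R^M$ by
$$N_i(j)=\hat\Delta_{ij}-\mathbb E\hat\Delta_{ij},\qquad\beta_i(j)=b_n(x_i,x_j)-b_n(x^*,x_j),$$
$$R_x(j)=\tfrac12\{\mathcal D^2(x,x_j)-\mathcal D^2(x^*,x_j)\}.$$
The map $x\mapsto R_x$ is $C$-Lipschitz and vanishes at $x^*$. Let $P$ multiply coordinate $j$ by $\Delta_{0j}$. Let $T=\sum_{k\le c}s_k^{-1/2}u_k\otimes u_k$, and let $\delta=2\varepsilon_n+\max_{i,j}|N_i(j)|$. Since $m$ balls of radius $h$ cover $\mathcal X$, we have $1/M\le Ch$.

The next lemma compares differences of embedded points. Its error bound has no term of order $\delta$ alone.

**Lemma 2.** *Suppose $s_c-s_{c+1}\ge\gamma$. Then $\|TR_{x_i}\|=|\Psi_i-\Psi_0|$. If $\delta$ is below a constant depending on $\mathcal X,L,\gamma$, then there is a linear isometric embedding of $\mathbb R^c$ in $\mathbb R^M$ under which, for all $i$,*
$$\big\|\hat\Psi_i-\hat\Psi_0-TR_{x_i}-TP(N_i-N_0)\big\|\le C\big\{\|\beta_i\|+\delta r_i+(\delta+r_i)\|N_i-N_0\|+h\big\}. \tag{6}$$

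*Proof.* Let $\chi(\lambda)$ equal $s(\lambda)^{-1/2}$ when $s(\lambda)\ge s_c-\gamma/3$, vanish when $s(\lambda)\le s_c-2\gamma/3$, and be linear in between. Its Lipschitz constant and the suprema of $|\chi(\lambda)|$ and $|\chi(\lambda)/\lambda|$ are bounded in terms of $\gamma$. Also $T=\chi(B)$.

We have $\|\hat B-B\|_F\le C\delta$. For small $\delta$, Weyl's inequality therefore gives
$$\hat T:=\chi(\hat B)=\sum_{k\le c}\hat s_k^{-1/2}\hat u_k\otimes\hat u_k .$$
Moreover,
$$\|\hat T-T\|_F^2=\sum_{k,l}\{\chi(\hat\lambda_k)-\chi(\lambda_l)\}^2\langle\hat u_k,u_l\rangle^2\le C\|\hat B-B\|_F^2\le C\delta^2 .$$

Let $\hat R_i(j)=(\hat\Delta_{ij}^2-\hat\Delta_{0j}^2)/2$, and let $\mathbf 1_j$ be the indicator vector of coordinate $j$. Then $H\hat R_i=-M\hat B(\mathbf 1_i-\mathbf 1_0)$ and $\hat TH=\hat T$. It follows that
$$\hat T\hat R_i=-\sum_{k\le c}\operatorname{sgn}(\hat\lambda_k)\,\hat s_k^{1/2}\{\hat u_k(i)-\hat u_k(0)\}\,\hat u_k .$$
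Sending the $k$th basis vector of $\mathbb R^c$ to $-\operatorname{sgn}(\hat\lambda_k)\hat u_k$ thus identifies $\hat\Psi_i-\hat\Psi_0$ with $\hat T\hat R_i$. The same computation for $B$ proves the first claim.

Let $\tilde\Delta$ be $\hat\Delta$ with its zero diagonal replaced by the values $b_n(x_i,x_i)$, and define $\tilde R_i$ from it as above. Then
$$\tilde R_i(j)=\frac{\tilde\Delta_{ij}+\tilde\Delta_{0j}}2\,\big\{\Delta_{ij}-\Delta_{0j}+\beta_i(j)+N_i(j)-N_0(j)\big\}.$$
The first factor is within $\delta$ of $(\Delta_{ij}+\Delta_{0j})/2$, and within $\delta+Lr_i$ of $\Delta_{0j}$. Hence $\|\tilde R_i-R_{x_i}-P(N_i-N_0)\|$ is bounded by the right side of (6). So is $\|(\hat T-T)\{R_{x_i}+P(N_i-N_0)\}\|$.

Finally, $\hat R_i-\tilde R_i$ has at most two nonzero coordinates, both bounded. The entries of $\hat B$ are $O(1/M)$, so $\|\hat T\mathbf 1_j\|\le C\|\hat B\mathbf 1_j\|\le C/M\le Ch$. Adding the three bounds proves (6). ∎

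**Concentration.** Suppose a function of the observations is $L_k$-Lipschitz in the $k$th observation. Applying Assumption 1 to each increment of its Doob martingale shows that the function, once centered, is sub-Gaussian with variance proxy $\sigma^2\sum_kL_k^2$.

Each $N_i(j)$ therefore has proxy $2\sigma^2/n$. The norm $\|N_i\|$ is $n^{-1}$-Lipschitz in each observation of sample $i$, and $n^{-1}M^{-1/2}$-Lipschitz in every other observation. It too has proxy $2\sigma^2/n$, and its mean is at most $\sigma\sqrt{2/n}$.

List the indices in order of increasing $r_i$, and let $\mathrm{rk}(i)\ge1$ be the position of $i$. Assign failure probability $e^{-t}/\{4\,\mathrm{rk}(i)^2\}$ to $\|N_i\|$, and $e^{-t}/2$ to the entrywise maximum. With probability at least $1-e^{-t}$, we get
$$\delta\le2\varepsilon_n+C\sigma\sqrt{\frac{t+\log M}n},\qquad\|N_i\|\le C\sigma\sqrt{\frac{t+\log\mathrm{rk}(i)}n}\quad\text{for all }i. \tag{7}$$

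**Conclusion.** Put $\xi=h+\sigma\sqrt{(t+\log A)/n}$, so that $\xi\ge\tau$. Let $\eta\in(0,1)$ be a small constant, to be fixed below, and let $\mathcal E$ be the corresponding exceptional set in Theorem 1.

We may assume that $\zeta_n$ and $\xi$ are below any prescribed constant. Otherwise the theorem is trivial for large $C$: either we take $\mathcal E=\mathcal X$, or the error bound exceeds the diameter of $\mathcal X$. Together with $n\ge C\sigma^2\log M$, this ensures that, on the event (7), Lemma 2 applies and $\delta\le\eta$. It also gives, by (2),
$$\|\beta_i\|\le(\eta+2LM^{-1/2})r_i\le2\eta r_i. \tag{8}$$

By the definition of $A$, we have $\log\mathrm{rk}(i)\le\log(2A)+dr_i/\tau$. Also
$$\sigma\sqrt{dr_i/(n\tau)}\le\sqrt{dr_i\tau}\le\eta r_i+d\tau/\eta .$$
Thus (7) gives $\|N_i\|\le C(\eta r_i+\xi/\eta)$. Substituting in (6) and fixing $\eta$ small enough, we obtain
$$\|\hat\Psi_i-\hat\Psi_0-TR_{x_i}\|\le\tfrac a2r_i+C\xi .$$
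Averaging with the weights $w_i(x)$ gives, for every $x\in\mathcal X$,
$$\|\hat f(x)-\hat\Psi_0-TR_x\|\le\tfrac a2|x-x^*|+C\xi .$$
Since $x^*$ is resolved and $x$ is within $h$ of a design point, $\|TR_x\|\ge a|x-x^*|-Ch$. Therefore
$$\tfrac a2|\hat x-x^*|-C\xi\le|\hat f(\hat x)-\hat\Psi_0|\le|\hat f(x^*)-\hat\Psi_0|\le C\xi .\qquad∎$$

### A.4 Proof of Theorem 3

**Part (a).** We use the families $F_x=\mathcal N(f(x),\sigma^2I_d)$ on a $d$-dimensional subspace of $\mathbb R^q$. Each has mirror $f$. It suffices to treat the two terms of the maximum separately.

First take $f(x)=x$ and $r=\frac14\min(1,\sigma/\sqrt n)$. By Pinsker's inequality, the laws of the data at $x^*$ and at $x^*+re_1$ are within $1/8$ in total variation. The two probabilities of an error of at least $r/2$ therefore sum to at least $7/8$. Integrating over $x^*$ gives $\mathrm{err}(r/2)\ge21/64$.

Next divide $\mathcal X$ into $l^d$ equal cubes, where $l=\lceil(2m)^{1/d}\rceil$. At least half of the open cubes contain no design point. Let $g$ be the distance to the complement of their union, and put $f(x)=x+g(x)e_1/2$. This map sends $\mathcal X$ into itself, fixes the design, and is bi-Lipschitz with constants $1/2$ and $3/2$.

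The data at $x^*$ under this family have the same law as the data at $f(x^*)$ under the first family. On a set of volume at least $2^{-d-1}$, we have $|f(x^*)-x^*|\ge1/(8l)$. There, the two probabilities of an error of at least $1/(16l)$ sum to at least one. Integrating, and using that $f^{-1}$ expands volumes by at most $2^d$, shows that one of the two families has $\mathrm{err}(1/(16l))\ge2^{-d-1}/(1+2^d)$.

**Parts (b) and (c).** We hide part of the motion of the family in more locations than the samples can explore. Related devices are used in lower bounds for distance estimation (Niles-Weed and Rigollet, 2022).

Put $Q=2M^2n^2=(4\ell)^{-q}$. By a volume argument, the unit ball contains $4\ell$-separated points $y_1^0,\dots,y_Q^0$. Let $y_k^1=y_k^0+2\ell e_1$. All $2Q$ points are then $2\ell$-separated.

Choose disjoint intervals of length $\ell$ in $[0,1]$, called windows. Let $v(x)$ be the length of the part of $[0,x]$ outside the windows. Let $\theta:[0,1]\to[0,1]$ be continuous and constant between windows, moving linearly across successive windows from 0 to 1, from 1 to 0, and so on. For $\omega\in\{0,1\}^Q$, define
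$$F_x=\frac{(1-v(x))\delta_{4e_1}+v(x)\delta_{6e_1}}2+\frac1{2Q}\sum_{k=1}^Q\Big\{(1-\theta(x))\delta_{y_k^{\omega_k}}+\theta(x)\delta_{y_k^{1-\omega_k}}\Big\}.$$
Then
$$\mathcal D(x,z)=|v(x)-v(z)|+\ell\,|\theta(x)-\theta(z)| .$$
The upper bound comes from moving mass within each pair of atoms. For the lower bound, use the function equal to $\pm2$ at $6e_1$, to $\pm2\ell$ at all the points $y_k^{1-\omega_k}$, and to zero at the other atoms. It is 1-Lipschitz for either choice of the two signs.

With one window, $\mathcal D(x,z)=|x-z|$, as required in (b). For (c), take all windows $[2j\ell,(2j+1)\ell]$ contained in $[0,1]$. Their total length is at least $(1-\ell)/2\ge3/8$. If $[x,z]$ meets at most one window, then $\mathcal D(x,z)=|x-z|$. If it meets $k\ge2$ windows, it contains $k-1$ full gaps, so $|v(x)-v(z)|\ge|x-z|/3$. In all cases $\mathcal D(x,z)\le|x-z|$.

Now draw $\omega$ uniformly, and draw $x^*$ uniformly from a given window. Generate each of the $Mn$ observations by first selecting its pair of atoms. These selections are independent of $(x^*,\omega)$. The probability that some pair $\{y_k^0,y_k^1\}$ is selected twice is at most $\binom{Mn}2/(4Q)\le1/16$.

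Given selections with no such repetition, the atoms observed in these pairs are determined by independent fair bits. Since $v$ is constant on the window, the data are then independent of $x^*$. The event $|\hat x-x^*|<\ell/8$ therefore has conditional probability at most $1/4$, and the estimator fails with probability at least $\frac{15}{16}\cdot\frac34>\frac23$.

Summing over windows, the average of $\mathrm{err}(\ell/8)$ over $\omega$ is at least two thirds of their total length. Some $\omega$ attains at least this average, which proves (b) and (c). ∎

### A.5 Proof of Proposition 2

Let $\mathcal R$ be the closure of the range of $\mathcal B$, and let $\Pi_c$ project onto the first $c$ eigenfunctions. Under signed CMDS, either the rank of $\mathcal B$ is finite and admissible, or there are arbitrarily large admissible $c$. In both cases these projections exhaust $\mathcal R$. Also $\|\mathcal Tg\|\ge(s_1^\infty)^{-1/2}\|\Pi_cg\|$, and $\|\Pi_cg\|$ increases with $c$.

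If the claim fails, there are therefore $x_k\in\mathcal X'$ and $x_k'\ne x_k$ such that the uniformly bounded functions
$$g_k=\frac{\mathcal D^2(x_k',\cdot)-\mathcal D^2(x_k,\cdot)}{|x_k'-x_k|}$$
satisfy $\Pi_cg_k\to0$ for every admissible $c$.

The kernel of $\mathcal B$ is continuous and $\pi$ has full support. Applying $\mathcal B$ to normalized indicators of shrinking balls shows that each section $\mathcal B(x,\cdot)$ lies in $\mathcal R$. The function $g_k-\pi g_k$ is a multiple of a difference of two sections, so it lies in $\mathcal R$. It consequently tends weakly to zero.

We now find nonempty relatively open sets $U_\pm$ and $\theta>0$ such that $\pm g_k\ge\theta$ on $U_\pm$ along a subsequence. Testing against $\mathbf 1_{U_+}/\pi(U_+)-\mathbf 1_{U_-}/\pi(U_-)$ then gives a contradiction.

Pass to a subsequence with $x_k\to x$, $x_k'\to x'$, and $v_k=(x_k'-x_k)/|x_k'-x_k|\to v$. If $x\ne x'$, small neighborhoods of $x$ and $x'$ will do.

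If $x=x'$, choose $0<r<a/K$ such that $x\pm rv$ are interior points. Let $U_+$ be a small ball about $x-rv$. For $z\in U_+$, let $\psi$ be a potential for $(F_{x_k},F_z)$. Applying (5) to the pair $x_k,z$ gives, for large $k$,
$$p_\psi(x_k)\cdot\frac{x_k-z}{|x_k-z|}\ge a-\tfrac K2|x_k-z|\ge\tfrac a2 .$$
Since $|p_\psi|\le L$, it follows that $p_\psi(x_k)\cdot v_k\ge a/4$ when $U_+$ is small and $k$ is large. A second application of (5) gives
$$\mathcal D(x_k',z)-\mathcal D(x_k,z)\ge\tfrac a8|x_k'-x_k| .$$
The sum of these two distances is bounded below on $U_+$, so $g_k\ge\theta$ there for some $\theta>0$. Exchanging $x_k$ and $x_k'$ produces $U_-$ about $x+rv$. ∎

### A.6 Proof of Theorem 4

Constants may now depend on the family, $\pi$, $c$ and $x^*$.

**A common Hilbert space.** By Skorokhod's theorem, there are random indices $I_n$, uniform on $\{0,\dots,m\}$ and defined on one auxiliary probability space, such that $Z_n=x_{I_n}$ converges almost surely to some $Z\sim\pi$. The maps $u\mapsto u(I_n)$ and $g\mapsto g(Z)$ embed $\mathbb R^M$ and $L^2(\pi)$ isometrically in the $L^2$ space of this probability space.

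Extend $B,\mathcal B,T,\mathcal T$ by zero on the orthogonal complements, and regard $P$ as multiplication by $\mathcal D(x^*,Z_n)$. The kernels of $B$ converge boundedly almost everywhere to that of $\mathcal B$. Hence $B\to\mathcal B$ in norm. The spectral gap then persists, and $T\to\mathcal T$ in norm.

**Part (a).** Suppose $\mathcal D(\cdot,z)$ is differentiable at $x^*$, and let $\psi_n$ be $o(1)$-potentials for $(F_{x^*},F_z)$. In (5), take $x=x^*$ and $x'=x^*\pm tv$. Letting $n\to\infty$ and then $t\downarrow0$ shows that $p_{\psi_n}(x^*)\to\nabla_x\mathcal D(x^*,z)$.

Let $x_n'\to x^*$ and $z_n\to z$. By Proposition 1 and (4), the difference $\mathcal D_n(x_n',z_n)-\mathcal D_n(x^*,z_n)$ equals $(F_{x_n'}-F_{x^*})\psi_n$ for such a sequence $\psi_n$. The difference $\mathcal D(x_n',z_n)-\mathcal D(x^*,z_n)$ lies between two expressions of the same form, obtained from potentials for $(F_{x^*},F_{z_n})$ and $(F_{x_n'},F_{z_n})$. Both differences therefore equal
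$$\nabla_x\mathcal D(x^*,z)\cdot(x_n'-x^*)+o(|x_n'-x^*|). \tag{9}$$

It follows that
$$\sup_{x\ne x^*}\frac{\|b_n(x,Z_n)-b_n(x^*,Z_n)\|+\|TR_x-\Phi(x)+\Phi(x^*)\|}{|x-x^*|}\longrightarrow0. \tag{10}$$
Indeed, by compactness it is enough to check this along convergent sequences of points $x$. If the limit differs from $x^*$, use $b_n\le2\varepsilon_n$ and the continuity of $\mathcal D$. If the limit is $x^*$, use (9), regularity and dominated convergence.

Since $\Phi$ separates $x^*$, (10) shows that $x^*$ is resolved for large $n$, with constants independent of $n$. It also gives $\|\beta_i\|\le2\eta r_i$ for any fixed $\eta$ and large $n$. The proof of Theorem 2 used $x^*\notin\mathcal E$ only to obtain this inequality, so (a) follows.

**Linearization.** We adapt the Efron–Stein argument of del Barrio and Loubes (2019). Extend each $\psi_z$ from the support of $F_{x^*}$ by the formula $\psi_z(y)=\inf_{y'}\{\psi_z(y')+\rho(y,y')\}$. Then $\varphi$ is Lipschitz on all of $\mathcal Y$. Put $G_i=\sqrt n(\hat F_{x_i}-F_{x_i})\varphi$. We claim that, for any sequence of indices $i=i_n$ with $x_i\to x^*$,
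$$\mathbb E\|\sqrt n\,TPN_i-G_i\|^2\to0. \tag{11}$$

Let $z_n\to z$, where the potential for $(F_{x^*},F_z)$ is unique, and let $W_n=W(\hat F_{x_i},\hat F_{z_n})$ for independent samples. Let $\psi_n$ be the function of Lemma 1 obtained by omitting one observation of the first sample. The Efron–Stein inequality, applied conditionally on the second sample, gives
$$n\,\mathbb E\big\{W_n-\mathbb E(W_n\mid\hat F_{z_n})-(\hat F_{x_i}-F_{x_i})\psi_z\big\}^2\le\mathbb E\,\mathrm{Var}_{F_{x_i}}(\psi_n-\psi_z). \tag{12}$$

By Lemma 1 and (4), $\psi_n$ is an $o_{\mathbb P}(1)$-potential for $(F_{x^*},F_z)$. Any sequence of $o(1)$-potentials, normalized at one point, has a pointwise convergent subsequence. By dominated convergence, the limit is a potential and the convergence holds in $L^2(F_{x^*})$. Uniqueness thus gives $\mathrm{Var}_{F_{x^*}}(\psi_n-\psi_z)\to0$ in probability.

The laws $F_x$ have uniformly bounded fourth moments, so $F_{x_i}\to F_{x^*}$ in the Wasserstein 2-distance $W_2$. The standard deviations of $\psi_n-\psi_z$ under these two laws differ by at most $2W_2(F_{x_i},F_{x^*})$. All the variances are at most $4\sigma^2$. Hence the right side of (12) tends to zero.

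Let $V(j)$ be the conditional expectation of $N_i(j)$ given sample $j$. Apply (12) with $z_n=Z_n$ and integrate over the auxiliary space. The event $I_n=i$ has probability $1/M$, so dominated convergence gives
$$n\,\mathbb E\|N_i-V-(\hat F_{x_i}-F_{x_i})\psi_Z\|^2\to0 .$$
The $V(j)$ are independent and centered, with variances $O(1/n)$. Thus
$$\mathbb E\|TPV\|^2\le C\sum_{k\le c}\mathbb E\langle Pu_k,V\rangle^2\le\frac C{nM}.$$
Since $T\to\mathcal T$ and $\mathcal D(x^*,Z_n)\to\mathcal D(x^*,Z)$ boundedly, (11) follows.

**Part (b).** Let $\bar N$ be the average of the $N_i$ over a cell with $k\ge k_n$ design points. For $u\in\mathbb R^M$, the variable $\langle u,\bar N\rangle$ is Lipschitz in each observation of sample $j$, with constant
$$\frac1n\Big(\frac{\|u\|}k\mathbf 1\{j\text{ is a labeled index in the cell}\}+\frac{|u(j)|}M\Big).$$
It is centered, with variance proxy at most $4\sigma^2\|u\|^2/(nk_n)$. Take $u=Pu_1,\dots,Pu_c$, and apply a union bound over the at most $m$ cells. This gives, uniformly over cells,
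$$\|TP\bar N\|=O_{\mathbb P}\big(\sqrt{\log m/(nk_n)}\big)=o_{\mathbb P}(n^{-1/2}).$$

By (7), (10) and Assumption 4, the right side of (6) is $o_{\mathbb P}(r_i+n^{-1/2})$, uniformly in $i$. Average (6) over cells, and use (10) and (11). Uniformly in $x\in\mathcal X$, we obtain
$$\hat f(x)-\hat\Psi_0=\Phi(x)-\Phi(x^*)-n^{-1/2}G_0+o_{\mathbb P}\big(|x-x^*|+n^{-1/2}\big). \tag{13}$$

Comparing $\hat x$ with $x^*$ in (13) shows that $\hat v=\sqrt n(\hat x-x^*)$ is bounded in probability. The point $x^*+n^{-1/2}J^+G_0$ lies in $\mathcal X$ with probability tending to one. Comparing $\hat x$ with it gives
$$|J\hat v-G_0|\le|JJ^+G_0-G_0|+o_{\mathbb P}(1).$$
By Pythagoras' theorem, $J(\hat v-J^+G_0)=o_{\mathbb P}(1)$. Since $J$ is injective and $G_0\Rightarrow\mathcal N(0,\Gamma)$, part (b) follows.

**Part (c).** For $i$ in the cell of $x^*$, relations (6) and (11), together with $\sqrt nh\to0$, give
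$$\sqrt n(\hat\Psi_i-\hat\Psi_0)=G_i-G_0+e_i,$$
where the cell average of $\|e_i\|^2$ is $o_{\mathbb P}(1)$. These $G_i$ are independent, centered and uniformly sub-Gaussian, and their covariances tend uniformly to $\Gamma$.

As $k_n\to\infty$, it follows that $n\hat\Gamma(x^*)\to\Gamma$ in probability, as operators on the common Hilbert space. The former has rank at most $c$ and the latter has rank $c$, so their pseudoinverses also converge. By (13), the statistic $|\hat\Gamma(x^*)^{-1/2}\{\hat f(x^*)-\hat\Psi_0\}|^2$ converges in law to $\chi_c^2$. This proves the coverage statement.

By (6) and (7), the labeled points in the cell of $x$ have diameter $O_{\mathbb P}(\sqrt{\log m/n})+o_{\mathbb P}(|x-x^*|)$, uniformly in $x$. The same bound then holds for $|\hat f(x)-\hat\Psi_0|$ on $\mathcal C_\alpha$. Combining it with (13) and separation gives the diameter bound. ∎

### A.7 Proof of Proposition 3

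For finite $\mathcal Y$, the functions in $\mathrm{Lip}$ that vanish at a fixed point form a polytope. Hence $\|\mu\|_*=\max_{\psi\in\mathrm{Lip}}\mu\psi$ is a polyhedral norm on the signed measures of total mass zero.

Suppose a mirror $f$ exists. Both $f$ and $x\mapsto F_x$ are Lipschitz maps into finite-dimensional spaces, so they have a common interior point of differentiability. Their derivatives there satisfy $\|\dot Fv\|_*=|\dot fv|\ge a|v|$ for all $v\in\mathbb R^d$. The unit ball of this norm on $\mathbb R^d$ is then both a polytope and an ellipsoid, which is impossible for $d\ge2$. ∎
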